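# Slightly Faster, Nearly Optimal: A Speed-Augmented Approximation Scheme for Bounded-Capacity Shared-Route Planning in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A ridesharing platform plans routes that maximize its revenue under seat limits and time windows. Known guarantees give up a constant fraction of this revenue, even for one batch of requests. We show that the loss becomes arbitrarily small if the vehicles may be slightly faster. For bounded capacity and a travel-time metric of bounded doubling dimension, our randomized algorithm uses speed $1+\varepsilon$ and earns in expectation $1-\varepsilon$ times the optimal revenue at speed 1. The fleet size and the payments are arbitrary, and no time window or seat limit is violated.

When each seat is sold once, the running time is $N\,\mathrm{polylog}(N\Delta)$, where $N$ counts requests and vehicles and $\Delta$ is the ratio between the largest time scale and the shortest window. When seats are reused, the problem is multi-vehicle dial-a-ride with time windows. Here we also assume that each window is at most a constant times the direct travel time. The running time is then quasi-polynomial, and it is $N^{1+o(1)}$ if $\Delta\le 2^{(\log N)^{\xi}}$ for a small constant $\xi>0$. Removing any one of the four assumptions (speedup, dimension, capacity, window length) makes this version NP-hard to approximate within some constant factor.

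## 1. INTRODUCTION

Shared-route planning decides which passengers travel together, in which vehicle, and in which order. Zeng, Tong, Song and Chen [1] formulate its revenue version as the *Shared-Route Planning Query* (SRPQ). They observe that practical methods may be far from optimal, and prove that a greedy algorithm earns half of the optimum. The question behind their work is how much revenue an efficient planner must give up. Existing answers have two limitations.

**Limitation 1.** *The loss is a constant fraction.* For constant capacity, linear programming raises the ratio to $1-1/e$ [2]. Both this method and the greedy one treat the feasible request groups as an arbitrary set system. They make no use of geometry, and they may examine $n^{C}$ groups for $n$ requests and capacity $C$.

**Limitation 2.** *A seat is sold only once.* In SRPQ a vehicle serves at most $C$ requests in total. Over a shift, a real vehicle reuses its seats many times, and the feasible routes can no longer be listed. We know of no approximation scheme for this setting, with or without a speedup.

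We address both limitations by *speed augmentation* [3]: our vehicles are $1+\varepsilon$ times as fast as those of the benchmark. Equivalently, at the true speed we compete with the best plan that would remain feasible if every trip took $1+\varepsilon$ times as long.

Our main **contributions** are as follows. All algorithmic results assume bounded capacity and bounded doubling dimension.

- For SRPQ, we give a $(1+\varepsilon)$-speed $(1-\varepsilon)$-approximation in time $N\,\mathrm{polylog}(N\Delta)$. The exponent of $N$ is independent of the capacity.
- For reusable seats and windows proportional to trip length, we obtain the same guarantee for any fleet and any horizon in quasi-polynomial time. The time is almost linear when $\Delta$ is moderate.
- We show that each assumption is necessary for the second result.

**Table 1: Guarantees for constant $C$ and $\varepsilon$**

| Reference | Seats | Metric | Speed | Ratio | Time |
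|---|---|---|---|---|---|
| Greedy [1] | sold once | any | 1 | $1/2$ | $N^{O(C)}$ |
| [2] | sold once | any | 1 | $1-1/e$ | $N^{O(C)}$ |
| This paper | sold once | doubling | $1+\varepsilon$ | $1-\varepsilon$ | $N\,\mathrm{polylog}(N\Delta)$ |
| This paper | reused, bounded stretch | doubling | $1+\varepsilon$ | $1-\varepsilon$ | $N^{\mathrm{polylog}\,N}\log(2\Delta)$ |

The results are theoretical. The hidden constants, including the exponents of the logarithms, are very large, and we report no experiments.

Sec. 2 states the results and proves the hardness. Sec. 3 makes an optimal plan tolerant to rounding, and Sec. 4 gives the index and the algorithm. Sec. 5 discusses related work and Sec. 6 concludes.

## 2. PROBLEM STATEMENT

### 2.1 Preliminaries

**Definition 1 (Travel Time).** The input locations form a metric space $(V,\mathsf{dist})$. It has *doubling dimension* at most $\kappa\ge1$ if every ball is covered by $2^\kappa$ balls of half the radius.

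A *$\delta$-net* of a set is a subset whose points are more than $\delta$ apart and which has a point within $\delta$ of every point of the set. A net can be built greedily. In a set of diameter $D$, it has $(2+D/\delta)^{O(\kappa)}$ points.

**Definition 2 (Vehicle and Request).** A vehicle $w=\langle o_w,c_w\rangle$ is at $o_w$ at time 0 and has $c_w\le C$ seats. A request $r=\langle t_r,o_r,d_r,e_r,p_r\rangle$ has a release time $t_r\ge0$, an origin $o_r$, a destination $d_r$, a deadline $e_r>t_r$ and a payment $p_r\ge0$. Its *window length* is $L_r=e_r-t_r$.

**Definition 3 (Route).** A route of speed $\sigma$ is a sequence of stops $z$, each with a location $x_z$ and a time $\tau_z$. The first stop is the *start* $(o_w,0)$. Consecutive stops $z,z'$ satisfy $\mathsf{dist}(x_z,x_{z'})\le\sigma(\tau_{z'}-\tau_z)$. The other stops come in pairs: a pickup at $o_r$ followed by a drop-off at $d_r$, both during $[t_r,e_r]$. The route *serves* these requests.

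**Definition 4 (Seat Modes).** In *batch mode*, a vehicle serves at most $c_w$ requests, as in [1]. In *rolling mode*, at most $c_w$ requests are on board after each stop.

An instance has *stretch* $\lambda$ if $L_r\le\lambda\,\mathsf{dist}(o_r,d_r)$ for all $r$. Our algorithm needs this bound only in rolling mode. Trip lengths may still differ by arbitrary factors.

### 2.2 Problem Definition and Hardness

**Definition 5 (Problem).** Given $n$ requests and $m$ vehicles, a *plan* gives each vehicle a route, with no request served twice. Its *revenue* is the total payment of the served requests. $\mathrm{OPT}_\sigma$ is the largest revenue at speed $\sigma$, and $\mathrm{OPT}=\mathrm{OPT}_1$.

We discard requests with $\mathsf{dist}(o_r,d_r)>L_r$, and put
$$N=n+m,\qquad \Delta=\frac{\max\{\mathrm{diam}\,V,\ \max_r e_r\}}{\min_r L_r}.$$
Let $H\ge2$ be a known bound on the number of requests per route in some optimal plan. Arithmetic on reals and distance queries have unit cost.

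**Theorem 1.** *Fix $\varepsilon>0$, $\kappa$ and $C$. Consider batch mode, or rolling mode with a fixed stretch $\lambda$. A randomized algorithm finds a plan of speed $1+\varepsilon$ with expected revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time*
$$O\big(N\log(2\Delta)\cdot M^{K}\big),\qquad M=2+\min\{N,\log(N\Delta)\},\quad K=A(3+\log H)^{O(\kappa)},$$
*where $A$ depends only on $\varepsilon,\kappa,C,\lambda$.*

**Corollary 1.** *Under these assumptions, the running time is*

1. *$N\,\mathrm{polylog}(N\Delta)$ in batch mode;*
2. *$N^{\mathrm{polylog}\,N}\log(2\Delta)$ in rolling mode;*
3. *$N^{1+o(1)}$ in rolling mode if $\Delta\le2^{(\log N)^{\xi}}$, for a constant $\xi=\xi(\kappa)>0$.*

*Proof.* Take $H=C+1$ for (1) and $H=N$ for (2). For (3), each served request holds a seat for time at least $\min_r L_r/\lambda$, so $H=C\lambda\Delta+1$ is valid. For small $\xi$ we get $K=O(\sqrt{\log N})$ and $M=O(\log N)$. ∎

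**Hardness.** The next theorem removes the assumptions one at a time. It rules out even a randomized quasi-polynomial scheme, unless NP has randomized quasi-polynomial algorithms.

**Theorem 2.** *There are constants $\alpha>0$ and $\sigma_0>1$ for which, given a threshold $Z$, it is NP-hard to distinguish $\mathrm{OPT}\ge Z$ from $\mathrm{OPT}_\sigma\le(1-\alpha)Z$ in each of these settings:*

- *(a) No speedup: $\sigma=1$, $\kappa=5$, $C=3$, stretch 2, either mode.*
- *(b) No dimension bound: $\sigma=\sigma_0$, $C=3$, stretch 2, either mode.*
- *(c) No stretch bound: $\sigma=\sigma_0$, the Euclidean plane, rolling mode, one vehicle with one seat.*
- *(d) No capacity bound: $\sigma=\sigma_0$, the Euclidean plane, rolling mode, one vehicle, stretch 4.*

*Proof of (a) and (b).* Let $E\subseteq U_1\times U_2\times U_3$ with all $|U_i|=q$. For some constant $\alpha_0>0$, it is NP-hard to decide whether $E$ has $q$ disjoint triples or at most $(1-\alpha_0)q$ [4].

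Create layers $0,\dots,6$ as copies of $U_1,E,U_2,U_3,E,U_2,U_3$, and number the points of each layer. For the layer pairs $(0,1)$, $(1,2)$ and $(3,4)$, call an element and a triple *incompatible* if the triple does not contain the element. For a parameter $0<\mu\le1$, define the distances as follows:

- Points numbered $i$ and $j$ in the same layer are at distance $\min\{1,\mu|i-j|\}$.
- Incompatible points are at distance $1+\mu$.
- All other points in layers $\ell\ne\ell'$ are at distance $|\ell-\ell'|$.

This is a metric, because passing through a third point adds at least $\mu$ to the unit gap between consecutive layers.

Put a three-seat vehicle at each point of layer 0. Each point in a layer $\ell\in\{1,2,3\}$ is the origin of a request to its copy in layer $\ell+3$, with window $[0,\ell+3]$ and payment 1.

For (a), let $1/\mu$ be the largest layer size. The space is then a union of seven line metrics, so 28 balls of half the radius cover any ball. For (b), let $\mu=1$ and $\sigma_0<7/6$, so all distances are integers. In both cases, a route whose last drop-off is in layer $\ell$ must have length exactly $\ell$. It therefore stops at most once per layer. It serves three requests exactly when its vehicle and its two element requests form the triple of its third request. The revenue is thus $3q$ in the first case and at most $(3-\alpha_0)q$ in the second.

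*Proof of (c) and (d).* For 3-CNF formulas with five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses [5]. Replace each literal $\neg x$ by a new variable $x'$, and add the clauses $x\vee x'$ and $\neg x\vee\neg x'$. Every clause is now all-positive or all-negative, and each of the $v$ variables lies in at most six clauses of each sign. Repairing an inconsistent pair $x,x'$ affects at most five original clauses. Hence in the negative case every assignment violates at least $\alpha_1v$ clauses, for a constant $\alpha_1>0$.

Let $\zeta$ be a small constant, $\sigma_0=1+\zeta$, and assume $v\ge1/\zeta$. A *blob* is a square of $B$ points of a grid with spacing $1/B$. Take disjoint blobs, one per clause and six dummies per sign. Place the positive blobs within $\zeta/20$ of $(5,0)$ and the negative blobs within $\zeta/20$ of $(-5,0)$. They fit for a suitable $B=\Theta(v/\zeta^2)$. For variable $x$ and sign $s$, let $\mathcal B(x,s)$ consist of the blobs of the clauses containing $x$ with sign $s$, padded to six with dummies of that sign.

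The vehicle starts at $O=(0,0)$. With $T=16+2\zeta$, variable $x\in\{1,\dots,v\}$ owns the slot $[(x-1)T,xT]$. There are three kinds of requests:

- A *home request* for each $x$ goes from $O$ to a point at distance $\zeta/2$. It has window $[xT-\zeta,xT]$ and payment 100.
- A *slot request* starts at each point of $\mathcal B(x,+)\cup\mathcal B(x,-)$. Its window is slot $x$ and its payment is $1/B$.
- A *clause request* starts at each point of each clause blob. It has release time 0 and payment $1/B$.

In (c), slot and clause requests end where they start, and clause requests have deadline $vT$. In (d), slot requests end at $O$, and clause requests end at a point at distance $vT$ from $O$, with deadline $2vT$. The capacity in (d) is $n$.

Given a satisfying assignment, in slot $x$ sweep the six blobs of the chosen sign and return to $O$. This takes time at most $16+\zeta$ and leaves time for the home request. The revenue is $Z=106v+\#\text{clauses}=O(v)$.

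Now take any route of speed $\sigma_0$. Call a slot *regular* if the home requests at its ends are served. Blob pickups earn at most 40 in any slot, so each missed home request pays for the two slots next to it.

In a regular slot $x$, the vehicle starts and ends within $2\zeta$ of $O$. It can reach blobs of only one sign $s$, and it visits at most $(6+O(\zeta))B$ blob points. Assign $x$ the sign $s$, and set the remaining variables arbitrarily. A point of $\mathcal B(x,s)$ yields one slot request and possibly a request of a satisfied clause. Any other point yields at most one clause request. Pickups after time $vT$ occur only in (d), where the deadline confines them to $O(\zeta v)$ time and hence $O(\zeta v)$ revenue. The total is at most $106v+\#\text{satisfied clauses}+O(\zeta v)$. In the negative case this is at most $Z-\alpha_1v/2$ for small $\zeta$. ∎

## 3. SPACING THE STOPS

### 3.1 Overview

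**Challenge.** We would like to round each request at a precision proportional to its window. However, a long ride may begin and end in the middle of many short, tight and valuable rides. Its exact endpoints then matter, and it links two distant parts of the plan. Moreover, a plan may cut across any boundary many times, since the fleet is unbounded.

**Main Idea.** We proceed in three steps.

1. We move every stop into a quiet interval proportional to its window (Sec. 3.2).
2. We treat a piece of a route as one large request with a fixed beginning, end and number of seats. Small pieces are combined into larger ones along a tree over space and time (Secs. 4.1–4.3).
3. We count pieces of the same type only approximately, and search the tree (Sec. 4.4).

From now on $\varepsilon\le1/40$. We obtain speed $1+2\varepsilon$ and ratio $1-31\varepsilon$, and rescale $\varepsilon$ at the end.

### 3.2 The Spacing Lemma

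**Definition 6 (Spaced Route).** A route is *$\gamma$-spaced* if, for every stop $z$ of a request $r$, the time $\tau_z$ is at least $\gamma L_r$ away from $t_r$, from $e_r$, and from the time of every other stop of the route.

**Lemma 1.** *There is $\gamma=\gamma(\varepsilon,C,\lambda)\in(0,1)$ with the following property. Every route of speed 1 can be replaced by a $\gamma$-spaced route of speed $1+\varepsilon$ that serves a subset of its requests and keeps a $1-\varepsilon$ fraction of its revenue.*

*Proof.* In batch mode, set $\lambda=2$ for this proof. Let $J=2+2/\varepsilon$, $k=\lceil16C/\varepsilon\rceil$ and $\ell_r=L_r/(4\lambda)$. Embed $V$ isometrically in $\ell_\infty$. Let $\varphi(t)$ be the piecewise linear curve through the stops, constant after the last one. It is 1-Lipschitz.

*Directions.* Call a request *long* if its ride lasts at least $L_r/\lambda$. In rolling mode all requests are long. The pickup of a long request will move forward in time and its drop-off backward. For any other request, at least $L_r/4$ of the window lies before the ride or after it, and both stops will move toward that side. We then call the pickup *trailing* if they move forward, and the drop-off *trailing* if they move backward.

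*Intervals.* Each pickup and drop-off $z$ independently draws $j_z$ uniformly from $\{1,\dots,k\}$, or from $\{k+1,\dots,2k\}$ if it is trailing. Put $s_z=\ell_rJ^{-j_z}$, and let $I_z$ be the open interval
$$(\tau_z+s_z,\ \tau_z+Js_z)\quad\text{or}\quad(\tau_z-Js_z,\ \tau_z-s_z),$$
according to the direction. The $k$ candidates for $I_z$ are pairwise disjoint and lie in the window. A pickup's interval always precedes that of its drop-off. For a long request, the closures of all candidates lie strictly inside the ride.

*Conflicts.* Call $z$ *blocked* if another stop $z'$ has $|I_{z'}|\ge|I_z|$ and $I_{z'}\cap I_z\neq\emptyset$. Fix $I_z$. At most two candidates of a given $z'$ can block $z$, because the middle one of three would be shorter than $I_z$.

At most $4C$ stops have such a candidate. In batch mode there are only $2C$ pickups and drop-offs. In rolling mode, the closure of a blocking candidate contains an endpoint of $I_z$, so its request is on board at one of these two times.

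Thus $z$ is blocked with probability at most $8C/k$. Discard every request with a blocked stop. The expected loss is at most an $\varepsilon$ fraction, so we may fix an outcome that loses no more. The remaining intervals are pairwise disjoint.

*The new route.* Outside these intervals, follow $\varphi$. In a forward interval, write $\tau=\tau_z$ and $s=s_z$. Drive from $\varphi(\tau+s)$ back to $x_z=\varphi(\tau)$, make the stop at time $\tau+2s$, and drive straight to $\varphi(\tau+Js)$. The speed is at most $J/(J-2)=1+\varepsilon$. Backward intervals are symmetric. Keeping only the stops gives a route in $V$, by the triangle inequality.

Each new stop is at least $s_z$ from both ends of $I_z$, so $\gamma=J^{-2k}/(4\lambda)$ works. In rolling mode every ride has shrunk, so the seat limit still holds. In batch mode we have only discarded requests. ∎

## 4. THE INDEXING APPROACH

### 4.1 The Space-Time Tree

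The *key* of a request is $(o_r,t_r)$ and the key of a vehicle is $(o_w,0)$. The distance $\mathsf{dist}^*$ between keys is the larger of their spatial and temporal distances. It has doubling dimension $O(\kappa)$.

Let $\beta=2^{O(\kappa)}$ be the constant of Lemma 2 below, and draw $\omega$ uniformly from $[0,1]$. Table 2 fixes the parameters. A factor-2 overestimate of $\Delta$, which takes linear time to compute, is enough for them.

**Table 2: Parameters of the index**

| Notation | Value | Role |
|---|---|---|
| $b$ | $(2/(\varepsilon\gamma))^{1/\varepsilon}$ | ratio between levels |
| $h$ | $\lceil\log_b\Delta\rceil+2$ | top level |
| $\Lambda,\ \eta$ | $3+\log_2H,\ \ \varepsilon/\Lambda$ | number of risks, size of each risk |
| $T_i$ | $b^{\,i-\omega}\,\gamma\min_rL_r/2$ | time scale of level $i$ |
| $D_i$ | $\beta T_i/(\gamma\eta)$ | cell diameter |
| $\delta_i$ | $\varepsilon\eta T_{i-1}/100$ | resolution |

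A request has *level* $i\in\{1,\dots,h\}$ if
$$2T_{i-1}/\gamma\le L_r\le\varepsilon T_i. \tag{1}$$
We always have $2T_0/\gamma\le L_r\le\varepsilon T_h$, and $\log_b(L_r/T_0)$ is uniform modulo 1. Hence a request has no level with probability at most $\log_b(2/(\varepsilon\gamma))=\varepsilon$. The algorithm ignores such requests.

**Lemma 2** (cf. [6]). *Given $\omega$, one can sample in time $O(Nh)$ nested partitions of the keys into cells of levels $h,\dots,0$, with a single cell at level $h$, such that:*

1. *a level-$i$ cell has diameter at most $D_i$ and $b^{O(\kappa)}$ children;*
2. *keys at distance $x$ lie in different level-$i$ cells with probability at most $\beta x/D_i$.*

*Proof.* To split a level-$(i+1)$ cell, take an ordered $D_i/4$-net of it and a uniform radius in $[D_i/4,D_i/2]$. Each key joins the first net point within that radius. Two keys at distance $x\le D_i/2$ are separated only if the radius falls between their distances to one of $2^{O(\kappa)}$ nearby net points. This has probability $2^{O(\kappa)}x/D_i$, a bound that is trivial for larger $x$. Summing the geometric series over the levels from $i$ upward gives (2). ∎

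For a level-$i$ cell $Q$, let $V_Q$ contain the initial locations of its vehicles and both endpoints of its requests of level at most $i$. Fix a $\delta_i$-net $X_Q$ of $V_Q$. A *portal* of $Q$ is a pair $(x,t)$, where $x\in X_Q$ and $t$ is a multiple of $\delta_i$ within $2T_i$ of the time of some key of $Q$.

The *class* of a level-$i$ request in $Q$ records $Q$, the net points nearest to $o_r$ and $d_r$, and the window rounded inward to multiples of $\delta_i$. For a class $g$, let $P_g(j)$ be the sum of its $j$ largest payments, or of all of them if it has fewer than $j$.

### 4.2 Tokens and Rules

Put $\sigma=1+2\varepsilon$. The point $(x',t')$ is *reachable* from $(x,t)$ if $\mathsf{dist}(x,x')\le\sigma(t'-t)$.

**Definition 7 (Token).** A cell has two kinds of tokens, in which $\pi,\pi'$ are its portals and $c\in\{0,\dots,C\}$.

- A *head* $(\pi,c)$ stands for a vehicle at $\pi$ with $c$ free seats.
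- A *leg* $(\pi,\pi',c)$ stands for a piece of a route from $\pi$ to $\pi'$ that may use $c$ seats. The portal $\pi'$ must be strictly later than $\pi$ and reachable from it.

Each vehicle $w$ supplies one *initial head* $((x,4\delta_0),c_w)$ of its level-0 cell, where $x$ is the net point nearest to $o_w$.

**Definition 8 (Rule).** Let $Q$ have level $i\ge1$. An *item* of $Q$ is either a leg of a child of $Q$ or a *visit*. A visit names a class of $Q$, whether it is a pickup or a drop-off, and a multiple $t$ of $\delta_i$ in the window of the class. It is entered at $(x,t-\delta_i)$ and left at $(x,t+\delta_i)$, where $x$ is the corresponding net point.

A *chain* from $\pi$ to $\pi'$ with $c$ seats is a sequence of items with three properties.

1. *Travel.* Each item's entry is reachable from the previous exit, starting from $\pi$, and $\pi'$ is reachable from the last exit (from $\pi$ if there are no items).
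2. *Pairing.* The visits form pairs, each a pickup followed by a drop-off of the same class.
3. *Seats.* Starting with $c$ free seats, a pickup takes one and a leg takes its stated number, without running out. In rolling mode, seats are returned at the drop-off or at the end of the leg. In batch mode they are never returned.

A *rule* of $Q$ consists of such a chain and is of one of two kinds.

- A *leg rule* consumes the leg $(\pi,\pi',c)$ of $Q$.
- A *head rule* consumes the head $(\pi,c)$ of a child. It produces the head $(\pi',c')$ of $Q$, where $c'$ is the final number of free seats.

Both kinds also produce the legs that occur in their chains.

**Definition 9 (Solution).** A *solution* selects a number of copies of every rule, so that no token is consumed more often than it is produced or initially supplied. Its *value* is $\sum_gP_g(j_g)$, where $j_g$ counts the pairs of visits of class $g$.

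Order the rules in $2h$ *stages*: first the head rules by increasing level, then the leg rules by decreasing level. Every rule copy consumes exactly one token, which is initial or comes from an earlier stage. Matching consumers to distinct supplied tokens therefore arranges the copies of a solution in a *forest* rooted at the vehicles.

**Lemma 3.** *A solution yields a plan of speed $\sigma$ whose revenue equals its value.*

*Proof.* Each vehicle drives to its initial head, and then follows the chains of the successive head rules in its tree. It traverses a consumed leg by recursively following the chain of the consuming rule. It traverses an unconsumed leg directly.

Give the pairs of class $g$ to the best-paying requests of that class, and skip any surplus pairs. A visit has enough time to move from the net point to the true location, stop at time $t$, and return. This time lies in the true window. By induction, a leg never uses more than its stated seats, so the seat limit holds. Each request belongs to one class and is served at most once. ∎

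**Size of a cell.** We have $D_i/\delta_{i-1}=O(\Lambda^2)$, with constants depending on $\varepsilon,\kappa,C,\lambda$. So a cell and its children have $O(\Lambda^{O(\kappa)})$ portals, tokens, classes and items. Every item lasts at least $\delta_{i-1}$, so a chain has $O(\Lambda^2)$ items. We may therefore fix $K_0=O(\Lambda^{O(\kappa)})$, with $K_0\ge10$, such that:

- the rules of a cell involve at most $K_0$ tokens and classes in total;
- every chain has at most $K_0$ items;
- a cell has at most $2^{K_0}$ rules, which can be listed in time $2^{O(K_0)}$.

### 4.3 Approximation Analysis

**Basic Idea.** We cut each route into nested clusters of stops. A request that faced a risk $\eta$ at every level would be lost with probability up to $h\eta$. We avoid this by protecting the neighborhood of a median stop, so that each request faces only $O(\log H)$ risks.

**Lemma 4.** *Fix a $\gamma$-spaced plan of speed $1+\varepsilon$ with at most $H$ requests per route. Consider solutions with at most $N$ rule copies per cell. In expectation over the index, the best of them has value at least $1-29\varepsilon$ times the revenue of the plan.*

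*Proof.* Treat each route separately. The key of a stop is that of its request, and the key of the start is that of the vehicle.

**Step 1: clusters.** All stops form one level-$h$ cluster, whose *anchor* is the start. For $i=h-1,\dots,0$, draw $\omega_i$ uniformly from $[1/2,1]$, independently of everything else. Cut every level-$(i+1)$ cluster with anchor $a$ at the times
$$\tau_a\pm(\omega_i+j)T_i,\qquad j=0,1,2,\dots,$$
and remove its stops within $\eta T_i$ of a cut. The nonempty groups between consecutive cuts are the level-$i$ clusters. The group containing $a$ keeps $a$ as its anchor. Every other group takes its median stop in time as its anchor.

Each stop of a level-$i$ cluster is within time $T_i$ of the anchor. Each cluster with $i<h$ spans less than $2T_i$. Sibling clusters of level $i$ are at least $2\eta T_i$ apart in time.

*Every stop has at most $\Lambda$ distinct anchors.* Its first anchor is the start. Each later anchor is the median of a cluster of at most $2H$ stops. When the stop leaves such an anchor, its new cluster lies on one side of that median and so has at most half as many stops. This gives at most $2+\log_2(2H)=\Lambda$ anchors.

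**Step 2: survival.** A request *survives* if all of the following hold:

- (i) It has a level $i$.
- (ii) Neither of its stops is removed.
- (iii) Its stops lie in the same level-$i$ cluster.
- (iv) At every level, the key of each of its stops lies in the same cell as the key of that stop's anchor.

Condition (i) fails with probability at most $\varepsilon$. We bound the other failures for fixed $\omega$.

For (ii), consider a stop $z$ with anchor $a$, and let $x=|\tau_z-\tau_a|$. The level-$j$ cuts around $a$ can remove $z$ only if $T_j/4\le x\le T_{j+1}$. This holds for at most two values of $j$. Each time, the conditional probability of removal is at most $4\eta$. Summing over the anchors gives at most $8\Lambda\eta=8\varepsilon$ per stop.

For (iii), let $j\ge i$. The two stops are at most $L_r\le\varepsilon T_j$ apart in time, so a level-$j$ cut falls between them with conditional probability at most $2L_r/T_j$. The sum over $j\ge i$ is at most $4\varepsilon$.

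For (iv), condition on the clusters, which are independent of the cells. Cells are nested, so for each anchor $a\ne z$ it suffices to consider the lowest level $j$ at which $a$ anchors $z$. There $x\le T_j$. A stop of a request $r$ is within $L_r$ of its key, and $L_r\le x/\gamma$ for both $z$ and $a$ by spacing. The start coincides with its key. Hence the two keys are at distance at most
$$(1+\varepsilon)x+2x/\gamma\le4T_j/\gamma .$$
By Lemma 2 they are separated with probability at most $4\eta$. Summing over the anchors gives at most $4\varepsilon$ per stop.

In total, a request is lost with probability at most $\varepsilon+16\varepsilon+4\varepsilon+8\varepsilon=29\varepsilon$.

**Step 3: rules.** Restrict all clusters to the start and the stops of surviving requests. By (iv), the keys of a nonempty level-$i$ cluster $S$ lie in one level-$i$ cell $Q(S)$. If $S'$ is a nonempty child of $S$, then $Q(S')$ is a child of $Q(S)$.

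By (1) and spacing, a stop of a level-$i$ request is at least $2T_{i-1}$ from all other stops. It is thus alone in its clusters of level below $i$.

Call a level-$i$ cluster *active* if it contains the start or a stop of a request of level at most $i$. An active cluster contains no stop of a higher-level request. By (iii), it contains both stops of each of its requests. For $i\geq1$, its nonempty children are active clusters or single stops of level-$i$ requests. At level 0, the only active cluster is the start alone.

Give each active level-$i$ cluster $S$ two portals of $Q(S)$:

- Its *entry* uses the net point nearest to its first stop, at a time between $4\delta_i$ and $5\delta_i$ before that stop.
- Its *exit* uses the net point nearest to its last stop, at a time between $4\delta_i$ and $5\delta_i$ after that stop.

If $S$ contains the start, represent it by a head at its exit. The head has $c_w$ seats, less the number of requests of $S$ in batch mode. At level 0 we take the initial head. Otherwise represent $S$ by the leg from its entry to its exit. This leg has as many seats as $S$ has requests in batch mode, and as many as $S$ has on board at once in rolling mode.

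For $i\ge1$, form a rule from the children of $S$ in time order. An active child contributes its token. A single stop of a level-$i$ request contributes a visit at the nearest multiple of $\delta_i$. This time lies in the class window, since $\gamma L_r\ge2\delta_i$. The pairing and seat conditions are inherited from the route.

It remains to check travel. Since $5\delta_{i-1}\le2\delta_i$, each child is entered and left within distance $\delta_i$ and time $2\delta_i$ of its first and last stops. The move from the entry of $S$ to its first child therefore has length at most $2\delta_i$ and duration at least $2\delta_i$. The same holds for the move from the last child to the exit.

Between consecutive children, the original stops are a time $G\ge2\eta T_{i-1}=200\delta_i/\varepsilon$ apart. The required speed is at most
$$\frac{(1+\varepsilon)G+2\delta_i}{G-4\delta_i}\le\frac{1+1.01\varepsilon}{1-0.02\varepsilon}\le\sigma .$$
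Concatenating the moves shows, by induction on the level, that the exit of each leg is reachable from its entry. So all tokens and rules are valid.

Every token consumed by these rules is supplied by the corresponding parent, child or vehicle. Each level has at most $N$ active clusters over all routes. The surviving requests of class $g$ pay at most $P_g(j_g)$. The value is thus at least the surviving revenue. ∎

### 4.4 Efficient Search Method

Let $\theta=\varepsilon/(2h)$. Let $\Gamma$ consist of 0 and the integers $\lceil(1+\theta)^j\rceil\le N$ for $j\ge0$. The vector of rule counts of a cell is *compact* if it has at most $K_0^2$ nonzero entries, all in $\Gamma$.

**Lemma 5.** *A solution with at most $N$ rule copies per cell can be replaced by one that is compact in every cell and keeps a $1-\varepsilon$ fraction of the value.*

*Proof.* *Few rules.* We use the argument of Eisenbrand and Shmonin [7]. The *signature* of a rule lists the tokens it consumes, the tokens it produces and its number of pairs in each class. Within one cell, a given token is either only consumed or only produced, so signatures lie in $\{0,\dots,K_0\}^{K_0}$.

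Feasibility and value depend only on the total signature of each cell. So does the number of copies, since each copy consumes one token. In each cell, take the lexicographically least count vector with the given total signature.

Suppose it uses at least $K_0^2$ different rules. Since $2^{K_0^2}>(K_0^3+1)^{K_0}$, two distinct sets of these rules have equal signature sums. After cancelling common rules, we may remove one copy of each rule in either set and add one copy of each rule in the other. One of these two exchanges gives a lexicographically smaller vector, a contradiction.

*Few counts.* Form the forest of the new solution, and assign requests to visits as in Lemma 3. Process the $2h$ stages in order. If a rule has $y$ remaining copies, keep a uniformly random subset whose size is the largest element of $\Gamma$ not exceeding $y$. This size is at least $y/(1+\theta)$. Delete the other copies with all their descendants.

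Descendants belong to later stages, so counts that are already rounded do not change. The remaining copies still form a solution. A copy has at most one ancestor per stage, so it remains with probability at least $(1+\theta)^{-2h}\ge1-\varepsilon$. Some outcome therefore keeps this fraction of the assigned payments. ∎

**Algorithm Details.** A token of a cell $Q'$ occurs only in the rules of $Q'$ and of its parent $Q$. Call count vectors $y$ for $Q$ and $y'$ for $Q'$ *compatible* if no token of $Q'$ is consumed more often than it is supplied. A level-0 cell has only the empty vector, which supplies its initial heads. Let $\mathsf{val}_Q(y)$ be the sum of $P_g(j_g)$ over the classes of $Q$.

> **Algorithm 1: Space-time planning**
>
> 1. Sample $\omega$ and the cells. Compute the nets, the classes and the sums $P_g$.
> 2. Set $F(Q,\emptyset)=0$ for every level-0 cell $Q$.
> 3. For each higher cell $Q$, bottom-up, and each compact vector $y$, set
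> $$F(Q,y)=\mathsf{val}_Q(y)+\sum_{Q'\text{ child of }Q}\max\{F(Q',y'):y'\text{ compatible with }y\},$$
> where an empty maximum is $-\infty$.
> 4. At the root, choose the best $y$ that uses no leg rule. Trace the choices back, and return the plan of Lemma 3.

*Proof of Theorem 1.* Every token constraint concerns one edge of the tree, and every class belongs to one cell. Algorithm 1 therefore finds the best solution that is compact in all cells.

Apply Lemma 1 to each route of an optimal plan with at most $H$ requests per route, and then apply Lemmas 4, 5 and 3. The returned plan has speed $1+2\varepsilon$ and expected revenue at least
$$(1-\varepsilon)(1-29\varepsilon)(1-\varepsilon)\,\mathrm{OPT}\ge(1-31\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ gives the stated guarantee.

**Complexity Analysis.** There are at most $(h+1)N$ cells, with $h=O(\log(2\Delta))$. The cells, nets and classes take time $Nh\,K_0^{O(1)}$, and sorting the payments takes $O(N\log N)$. We have
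$$|\Gamma|=O(\min\{N,\ h\log N/\varepsilon\})=O(M^2).$$
A cell has at most $(2^{K_0}|\Gamma|)^{K_0^2}$ compact vectors, and each tree edge compares all pairs of them. The total time is $Nh\,M^{O(K_0^3)}$, as claimed. ∎

### 4.5 Extension

(1) SRPQ in [1] also asks that each vehicle take the shortest feasible route for its requests. In batch mode, trying the at most $(2C)!$ orders of its stops at the augmented speed achieves this without changing the revenue.

(2) A request may need several seats. Its class then records that number, and its pickup takes that many seats in Definition 8. The legs in Lemma 4 count seats in place of requests. Lemma 1 uses only that at most $C$ requests are on board, or are served in batch mode. Theorem 1 therefore still holds.

## 5. RELATED WORK

**Route planning in ridesharing.** Assigning precomputed request groups to vehicles is the standard approach to high-capacity pooling [8]. Zeng et al. [1] prove the ratio $1/2$ for greedy assignment, and report $1/(2-0.5/C)$ for a random vehicle order. Their additive tree indexes groups of individual requests, whereas our index stores rounded pieces of routes.

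For constant capacity, SRPQ is a separable assignment problem, so the ratio $1-1/e$ of Fleischer et al. [2] applies. Martínez Mori and Samaranayake [9] round the assignment LP so that, on feasible instances, an expected fraction of at most $1/e$ of the requests is unassigned. These results hold in every metric without speedup. By Theorem 2, an approximation scheme needs both of our additional assumptions. Work on minimum-cost dial-a-ride [10, 11] concerns travel distance without time windows.

**Routing and scheduling with time windows.** For one vehicle visiting single locations, Bansal et al. [12] give an $O(\log^2n)$-approximation. Frederickson and Wittman [13] give constant factors for equal-length windows and study the speedup needed to visit all locations. Gao et al. [14] give a quasi-polynomial scheme on a line with relaxed windows. Ren and Salavatipour [15] give a quasi-polynomial scheme for single-vehicle deadline TSP in doubling metrics, with integer data of quasi-polynomial size and no speedup.

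The closest result in its guarantee is that of Im, Li, Moseley and Torng [16]. It is a quasi-polynomial $(1+\varepsilon)$-speed $(1-\varepsilon)$-approximation for non-preemptive throughput on identical machines. That problem has no travel and no sharing. All these works use models without our stretch assumption, so Theorem 1 does not subsume them.

**Techniques.** Random hierarchical partitions with portals are due to Arora [17], and to Talwar [6] for doubling metrics. Discarding a random band of scales is a form of shifting [18]. Approximate counting of route segments appears in the capacitated routing schemes of Das and Mathieu [19] and of Jayaprakash and Salavatipour [20], and compact approximate states also drive [16]. The support bound is from [7]. Our additions are the spacing lemma, the representation of a fleet by heads and legs, and the anchored clustering, which makes the precision depend on $\log H$ and not on the number of scales.

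## 6. CONCLUSION

With bounded capacity in a doubling metric, an arbitrarily small speedup reduces the revenue loss of shared-route planning to an arbitrarily small fraction. For one batch this takes time $N\,\mathrm{polylog}(N\Delta)$. With reusable seats and bounded stretch it takes quasi-polynomial time, and none of the four assumptions can be removed. We have not obtained polynomial time in rolling mode when both $H$ and $\Delta$ are unrestricted. This remains open, as does a version with practical constants.
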